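\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}

\title{Pivoted Hadamard Transforms Avoid Any Low-Density Set of Rows:\\ The Asymptotic Price of Adaptive Outlier Suppression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Adaptive Hadamard quantizers inspect an activation, choose a transform that suppresses its outliers, and send the choice as metadata. We study what this choice can achieve and what it must cost. Let $n$ be a power of two, and let an arbitrary test flag at most a fraction $p$ of the vectors in $\{\pm1\}^n$ as bad rows. If $p\le10^{-3}$, we prove that some Hadamard matrix, applicable with $n\log_2n$ additions, has no flagged row. For $p$ below a smaller absolute constant, we construct a random fast Hadamard matrix that has no flagged row with probability at least $\exp(-(1+O(p^{1/32}))pn)$. The exponent is optimal as $p\to0$, and such a matrix can be found with $O(n\log n)$ calls to the test. This determines the price of adaptivity. With shared randomness and success probability $1/2$, keeping all entries of $k$ vectors within $\lambda$ times their root mean square takes $(1+o(1))\,pn\log_2e$ bits of metadata, where $p=k\Pr(|Z|>\lambda)$ and $Z$ is standard normal. This holds whenever $p\to0$, $pn\to\infty$ and $\lambda=o(n^{1/4})$. Fast Hadamard matrices attain this cost, and no codebook of orthogonal matrices beats it.
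\end{abstract}

\section{Introduction}

Pipeline-parallel training over slow links relies on sending activations with very few bits per entry. A uniform quantizer sets its step by the extreme entries of a tile, so one outlier lowers the precision of all the others. The usual remedy is a Hadamard transform. \textsc{TAH-Quant}~\cite{tah} makes this remedy adaptive: the sender decides whether to transform each tile, and first swaps the largest entry into a pivot position. Its experiments favor this rule over both always and never transforming.

Adaptivity has a price, because the receiver must learn which transform was used. A gate and a pivot index cost about $\log_2n$ bits for a tile of size $n$. A learned dense rotation costs order $n^2$ parameters and loses the fast transform. The analysis of~\cite{tah} assumes a bound on the compression error, so it does not say what either choice buys. We ask \textit{which outliers an adaptively chosen fast Hadamard transform can remove, and how many bits of metadata this takes.}

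Each output channel is determined by one row $v\in\{\pm1\}^n$ of the transform. Any per-channel definition of an outlier therefore flags a set $F$ of possible rows. A row may be flagged for a large value on one token, for heavy tails on a calibration set, or for a large rounding error. If $F$ has density $p$, random signs and a union bound avoid $F$ when $p<1/n$. Independent rows would avoid it with probability $(1-p)^n$ for every $p$. But the rows of a Hadamard matrix are exactly orthogonal, and those of a fast transform share most of their computation. We show that for small $p$ these constraints cost almost nothing, provided pivoting is repeated a few times inside the transform. Throughout, $n\ge4$ is a power of two.

\textbf{\underline{Contribution 1.}} We prove that every subset of $\{\pm1\}^n$ of density at least $0.999$ contains all rows of a fast Hadamard matrix (Theorem~\ref{thm:exist}). No convexity or symmetry is needed. With a different absolute constant, each of the $n$ rows may even be confined to its own dense set.

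\textbf{\underline{Contribution 2.}} For $p$ below an absolute constant, a random transform with at most $\log^*n+2$ rounds of pivoting avoids $F$ with probability at least $\exp(-(1+O(p^{1/32}))pn)$ (Theorem~\ref{thm:prob}). A search with $O(n\log n)$ tests finds such a transform with probability at least $1/2$ (Theorem~\ref{thm:alg}). With a single round and constant $p$, any black-box search needs $\exp(\Omega(n/\log n))$ tests (Proposition~\ref{prop:one}).

\textbf{\underline{Contribution 3.}} We find the metadata cost of peak suppression, including its leading constant, in the shared-randomness regime stated in the abstract (Theorem~\ref{thm:bits}). With $B\ge1$ bits, the best worst-case peak for $k$ tiles is asymptotic to $\sqrt{2\ln(k\max\{1,n/B\})}$, whenever this quantity diverges and $\ln k=o(n)$ (Corollary~\ref{cor:peak}). The lower bounds cover all orthogonal transforms, and an encoder with $O(kn\log^2n)$ operations attains this peak.

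\section{Preliminary and Related Work}

\textbf{Activation compression.} AQ-SGD~\cite{aqsgd} and Clapping~\cite{clapping} control compression error in pipelines by revisiting samples. \textsc{TAH-Quant}~\cite{tah} improves the quantizer itself. We take from it the idea of a data-dependent pivot ahead of a tile-wise Hadamard transform.

\textbf{Outlier suppression.} A Hadamard matrix is a matrix $T\in\{\pm1\}^{n\times n}$ with $TT^\top=nI$. We write $H_n$ for the Sylvester matrix, with entries $(-1)^{\langle a,b\rangle}$ for binary strings $a,b$. The \emph{peak} of $x\ne0$ under an orthogonal matrix $U$ is $\sqrt n\,\|Ux\|_\infty/\|x\|_2$. Random signs before $H_n/\sqrt n$ give peak $O(\sqrt{\log n})$~\cite{ailon}. QuaRot~\cite{quarot} uses such transforms, and SpinQuant~\cite{spinquant} learns rotations. Recent analyses control the coordinate distributions and quantization error of data-independent Hadamard transforms~\cite{benbasat,feng}. Sanjeet et al.~\cite{perq} calibrate permutations for block transforms, and Ye et al.~\cite{ye} optimize a permutation and signs through a surrogate for the peak. Spencer's theorem~\cite{spencer} supplies signs with constant peak when the entries of $x$ have equal magnitude. Choosing among random transforms and sending the index is known in communications as selected mapping~\cite{slm}. Its customary analysis treats the outputs as independent. Theorem~\ref{thm:prob} gives a rigorous worst-case counterpart for our transforms.

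\textbf{Orthogonal vectors in dense sets.} Frankl and R\"odl~\cite{fr} showed that dense subsets of the cube, in large dimensions divisible by four, contain any fixed number of pairwise orthogonal vectors. The closest result to ours is Zakharov's theorem~\cite{zakharov} that a subset of the sphere of measure sufficiently near one contains an orthonormal basis. Following Klartag and Regev~\cite{kr}, he uses hypercontractivity to show that density is nearly preserved on a random subspace. We borrow this principle. On the cube, choosing rows one at a time can leave an orthogonal complement with no sign vectors, so we instead split the space into orthogonal subspaces that each carry a smaller cube. Applying Theorem~\ref{thm:exist} to a randomly rotated cube recovers Zakharov's theorem for powers of two.

\section{Pivoted Hadamard Transform}

The construction has three parts: (\underline{\textbf{i}}) tile-wise Hadamard rounds separated by pivots; (\underline{\textbf{ii}}) a rapidly decreasing schedule of sizes; and (\underline{\textbf{iii}}) a search that fixes the pivots one at a time. Below, $C$ denotes absolute constants that may change between occurrences.

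\subsection{Tile-Wise Rounds with Pivoting}

Let $\cE_N=\{v\in\{\pm1\}^N:\prod_jv_j=1\}$. A \emph{pivot} is a signed permutation matrix with an even number of minus signs. A \emph{schedule} with $\ell$ rounds is a sequence of powers of two $n=n_1>\dots>n_\ell=d\ge4$. It defines a tree in which each node at level $i$ has its own pivot $P$ and acts on a vector of length $N=n_i$.
\begin{itemize}
\item A leaf ($i=\ell$) applies $H_dP$.
\item Any other node applies $P$, cuts the result into $M=n_{i+1}$ tiles of length $r=N/M$, and applies $H_r$ to each tile. For $0\le a<r$, child $a$ receives output $a$ of every tile.
\end{itemize}
Before the root, we may also negate the first coordinate. We call the resulting matrix $T$ a \emph{pivoted Hadamard matrix}. It is \emph{random} if the initial sign and all pivots are independent and uniform.

Let $h_a$ be row $a$ of $H_r$. The rows of the map computed by the subtree of an internal node are
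\begin{equation}\label{eq:rows}
P^\top(u\otimes h_a),\qquad u\text{ a row of the map of child }a .
\end{equation}
By induction they are orthogonal sign vectors, so $T$ is a Hadamard matrix. This is an iterated form of the generalized tensor product of Di\c{t}\u{a}~\cite{dita}. The rows of each node lie in $\cE_N$, because $r$ and $M$ are even and the rows of $H_d$ lie in $\cE_d$.

Given $F\subseteq\{\pm1\}^n$, the initial sign identifies one parity class of the cube with $\cE_n$. The root inherits the part of $F$ in that class. If a node has flagged set $F'\subseteq\cE_N$, its child $a$ inherits $\{u\in\cE_M:P^\top(u\otimes h_a)\in F'\}$. The \emph{density} of a node is $|F'|/|\cE_N|$. Then $T$ has no row in $F$ exactly when no leaf has a row in its own flagged set.

\subsection{Choice of Tile Sizes}\label{sec:schedule}

Fix a sufficiently large absolute constant $D_0$ that is a power of four. For a power of four $D\ge D_0$, the \emph{schedule with cap $D$} starts from $n_1=n$. While $n_i>D$, it takes $n_{i+1}$ to be the least power of two that is at least $\max\{\sqrt D,(\log_2n_i)^6\}$. When $\ell\ge2$,
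\begin{equation}\label{eq:schedule}
(\log_2n_i)^6\le n_{i+1}\le\sqrt{n_i},\qquad \sqrt D\le d\le D .
\end{equation}
Every step except possibly the last satisfies $n_{i+1}^{1/12}\le\log_2(n_i^{1/12})$. Hence $\ell\le\log^*n+2$, where $\log^*n$ is the number of applications of $\log_2$ needed to bring $n$ to at most $1$. Also, $\ell\le2$ if $D\ge2(\log_2n)^6$. We give the levels the density budgets
\begin{equation}\label{eq:budget}
\theta_\ell=\theta=d^{-2},\qquad \theta_i=\theta_{i+1}-\Delta_i,\qquad \Delta_i=\theta\,n_{i+1}^{-1/16}.
\end{equation}
Since $D_0$ is large, $\theta_1\ge\theta/2$.

\subsection{Computational Overhead}

The tile lengths of the rounds multiply to $n$. Applying $T$ or $T^\top$ therefore takes $n\log_2n$ additions and subtractions, the same as the standard fast Walsh--Hadamard transform. The pivots add $\ell$ passes of signed permutation.

\subsection{Pivot Search at a Pipeline Boundary}

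The sender runs Algorithm~\ref{alg:search}, applies $T/\sqrt n$ to its tiles, and quantizes them. The receiver rebuilds $T$ from the rejection counts. It does not need to know $F$.

\begin{algorithm}[h]
\caption{Pivot search, using the schedule with cap $D_0$.}\label{alg:search}
\begin{algorithmic}[1]
\STATE \textbf{Shared:} a random initial sign and, for each node, a sequence of independent uniform pivots.
\FOR{each node, from the root downward}
\STATE Let $i$ be its level. Try its pivots in order until one is accepted, as follows.
\STATE If $i<\ell$, estimate the density of each child from $\lceil5\Delta_i^{-2}\ln(40n)\rceil$ fresh uniform samples. Accept if all estimates are at most $\theta_i+2\Delta_i/3$.
\STATE If $i=\ell$, test the $d$ rows of the leaf. Accept if none is flagged.
\ENDFOR
\STATE \textbf{Metadata:} the number of rejected pivots at each node.
\end{algorithmic}
\end{algorithm}

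\section{Theoretical Analysis}

We first treat arbitrary flagged sets and then specialize to peaks. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Assumptions}

\begin{assumption}[Rare Outlier Rows]\label{asp:rare}
The size $n\ge4$ is a power of two, $p>0$, and $F\subseteq\{\pm1\}^n$ satisfies $|F|\le p\,2^n$.
\end{assumption}

A matrix \emph{avoids} $F$ if none of its rows lies in $F$. A \emph{test} asks whether a given vector lies in $F$.

\begin{assumption}[Metadata Model]\label{asp:model}
A $B$-bit scheme is a random list of $2^B$ orthogonal $n\times n$ matrices, known to both machines and independent of the data. It \emph{attains peak $\lambda$ on $k$ tiles} if, for all nonzero $x_1,\dots,x_k\in\R^n$, with probability at least $1/2$ some matrix in the list gives every $x_i$ peak at most $\lambda$.
\end{assumption}

A \emph{Hadamard scheme} lists only matrices $T/\sqrt n$ with $T$ a pivoted Hadamard matrix of at most $\log^*n+2$ rounds. Using $2^j$ independent lists costs $j$ more bits and lowers the failure probability to at most $2^{-2^j}$.

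\subsection{Avoidance Guarantees}

\begin{theorem}[Existence]\label{thm:exist}
\emph{(a)} Under Assumption~\ref{asp:rare} with $p\le10^{-3}$, some pivoted Hadamard matrix avoids $F$.

\emph{(b)} There is an absolute constant $p_1>0$ such that, if each of $F_1,\dots,F_n$ satisfies Assumption~\ref{asp:rare} with $p=p_1$, then the rows of some pivoted Hadamard matrix can be ordered as $v_1,\dots,v_n$ with $v_t\notin F_t$ for every $t$.

Both parts use at most $\log_2n$ rounds.
\end{theorem}

Thus, for any cost assigned to single channels, all $n$ channels can be kept at or below the $99.9$th percentile of the cost of a random sign vector. The next theorem shows that such matrices are as plentiful as independence would predict.

\begin{theorem}[Probability of avoidance]\label{thm:prob}
There are absolute constants $p_0>0$ and $C$ with the following property. Under Assumption~\ref{asp:rare} with $p\le p_0$, there is a schedule, depending only on $n$ and $p$, whose random pivoted Hadamard matrix satisfies
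\[
\Pr(T\text{ avoids }F)\ \ge\ \exp\!\big(-(1+Cp^{1/32})\,pn\big).
\]
It has at most $\log^*n+2$ rounds, and at most two rounds if $p\le p_0(\log_2n)^{-12}$.
\end{theorem}

\begin{theorem}[Search]\label{thm:alg}
Under Assumption~\ref{asp:rare} with $p\le p_0$, any matrix returned by Algorithm~\ref{alg:search} avoids $F$. With probability at least $1/2$, it returns after $O(n\log n)$ tests and its metadata fits in $O(pn\log(1/p))$ bits. If $F$ consists of the rows $v$ with $|\langle v,x_i\rangle|>\lambda\|x_i\|_2$ for some $i\le k$, this event can also be taken to include a bound of $O(kn\log^2n)$ arithmetic operations.
\end{theorem}

\subsection{Metadata Guarantees}

Write $\Psi(\lambda)=\Pr(|Z|>\lambda)$ for a standard normal $Z$. Limits are taken as $n\to\infty$ through powers of two, and $k,\lambda,B$ may depend on $n$.

\begin{theorem}[Price of adaptivity]\label{thm:bits}
Let $p=k\Psi(\lambda)$, and suppose that $p\to0$, $pn\to\infty$ and $\lambda=o(n^{1/4})$. Under Assumption~\ref{asp:model}, the least $B$ for which a $B$-bit scheme attains peak $\lambda$ on $k$ tiles is
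\[
(1+o(1))\;kn\,\Psi(\lambda)\log_2e .
\]
The same formula holds when only Hadamard schemes are allowed.
\end{theorem}

\begin{corollary}\label{cor:peak}
Let $B\ge1$ and $R=k\max\{1,n/B\}$. Under Assumption~\ref{asp:model}, some $B$-bit Hadamard scheme attains peak $\sqrt{2\ln(CR)}$ on $k$ tiles. If $R\to\infty$, Algorithm~\ref{alg:search} attains peak $\sqrt{2\ln R}+o(1)$ with $B$ bits and $O(kn\log^2n)$ operations. If also $\ln k=o(n)$, any peak attained by any $B$-bit scheme is at least $(1-o(1))\sqrt{2\ln R}$. For $k=1$, this lower bound remains true with $\|Ux\|_\infty$ replaced by the half-range $\frac12(\max_j(Ux)_j-\min_j(Ux)_j)$.
\end{corollary}

\textbf{Remark.} These bounds have three consequences for quantizer design. First, a gate and a pivot index leave the worst-case half-range at $(1-o(1))\sqrt{2\ln n}$ or more, even after a shared random rotation. Improving on this by a constant factor takes $n^{\Omega(1)}$ bits. Second, in the stated regimes dense rotations have no first-order worst-case advantage over fast Hadamard matrices. Third, the peak controls the error. After a transform with peak $\lambda$, rounding to $2^b$ equally spaced levels between the minimum and maximum entries moves each entry by at most $\lambda\|x\|_2/(\sqrt n(2^b-1))$. The reconstruction therefore satisfies $\|\hat x-x\|_2^2\le\lambda^2(2^b-1)^{-2}\|x\|_2^2$.

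\section{Analytical Ablation}

We now check which features of the results are necessary.

\underline{First}, the \textbf{density bound} in Theorem~\ref{thm:exist} cannot be raised to $1/4$. Orthogonality of the columns gives $\sum_v(v_1+v_2+v_3)^2=3n$, summed over the rows $v$ of any Hadamard matrix. So some row lies in $\{v:v_1=v_2=v_3\}$, a set of density $1/4$.

\underline{Second}, the \textbf{exponent} $pn$ in Theorem~\ref{thm:prob} cannot be lowered. Let $p2^n$ be an integer and let $F$ be a uniformly random set of that size. Any fixed Hadamard matrix avoids $F$ with probability at most $(1-p)^n$. Hence every distribution on Hadamard matrices has avoidance probability at most $e^{-pn}$ for some $F$.

\underline{Third}, \textbf{more than one round} is necessary for efficient black-box search.

\begin{proposition}\label{prop:one}
Suppose an algorithm makes at most $Q$ tests and, for every $F$ satisfying Assumption~\ref{asp:rare}, finds with probability at least $1/2$ a signed permutation $P$ such that $H_nP$ avoids $F$. Then $(Q+n)^{1+\log_2n}\ge e^{pn/4}/4$.
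\end{proposition}

\section{Conclusion}

A fast Hadamard transform with a few rounds of pivoting avoids any set of rows of sufficiently small density, with asymptotically the same exponent as independent rows. This fixes the metadata cost of adaptive peak suppression in the regime of Theorem~\ref{thm:bits}.

The results have limits. Our constant $p_0$ is extremely small, and we claim no practical gain at the tile size $64$ used in~\cite{tah}. We bound the error of the transmitted tensor, which does not establish the assumption on parameter gradients made there. Finally, we do not know whether one round already suffices for existence at constant density.

\appendix
\section{Missing Proofs}\label{app:proofs}

We first prove two lemmas on how density passes from a node to its children.

\subsection{Splitting a Node}

Consider a node of size $N=rM$ with a uniform pivot. Let $f:\cE_N\to\{0,1\}$ indicate its flagged set, let $\rho=\E f$, and let $\rho^a$ be the density of child $a$. Coordinate $j$ of the vector in \eqref{eq:rows} is $\sigma_ju_{c(j)}h_a(b(j))$. Here $j\mapsto(c(j),b(j))$ is a uniform bijection from $[N]$ to $[M]\times[r]$, and $\sigma$ is independent and uniform in $\cE_N$. We call $c(j)$ the tile of $j$.

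The characters $\chi_S(v)=\prod_{j\in S}v_j$ and $\chi_{[N]\setminus S}$ agree on $\cE_N$. Keeping one set with $|S|\le N/2$ from each complementary pair gives an orthonormal basis, so $f=\sum_S\hat f(S)\chi_S$ and $\sum_S\hat f(S)^2=\rho$. Say that $S$ \emph{survives} if its intersections with the $M$ tiles all have sizes of the same parity. The mean of $\prod_{j\in S}u_{c(j)}$ over $u\in\cE_M$ is $1$ if $S$ survives and $0$ otherwise. Therefore
\begin{equation}\label{eq:fourier}
\rho^a-\rho=g(\sigma z^a),\qquad g=\sum_{S\ne\emptyset\text{ survives}}\hat f(S)\chi_S,\qquad z^a_j=h_a(b(j)),
\end{equation}
where $\sigma z^a$ is the coordinatewise product. Since $M$ is even, $z^a\in\cE_N$. Given the bijection, each $\sigma z^a$ is thus uniform in $\cE_N$. In particular, $\E\rho^a=\rho$.

We use Bonami's inequality~\cite{bonami,odonnell}: for $q\ge2$, a function $G=\sum_SG_S\chi_S$ on the uniform cube satisfies
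\begin{equation}\label{eq:bonami}
\|G\|_q^2\le\sum_S(q-1)^{|S|}G_S^2 .
\end{equation}
Polynomials of degree less than $N$ have the same mean on $\cE_N$ as on the cube. So \eqref{eq:bonami} also holds on $\cE_N$ when $q$ is an even integer and $q\deg G<N$.

\begin{lemma}[Many children]\label{lem:many}
Let $L=\log_2N$. If $M\ge10800L^3$, then
\[
\E\max_a(\rho^a-\rho)^2\le43200\,\frac{L^3}{M}\,\rho^{15/8}+\frac{4\rho}{N^3}.
\]
\end{lemma}

\begin{proof}
Put $K=6L$, so that $K\le M/8$. Write $g=g_{\rm lo}+g_{\rm hi}$, where $g_{\rm lo}$ contains the sets with $|S|<K$. We will reveal the tiles of coordinates one at a time. If $i$ revealed coordinates occupy $w$ tiles, the next one lands in an occupied tile with probability $(wr-i)/(Mr-i)\le w/M$.

\emph{Small sets.} Let $1\le s=|S|<K$. The set $S$ misses some tile, so it survives only if all intersections are even. Then $s$ is even and $S$ occupies at most $s/2$ tiles. At least $s/2$ of its elements must land in an occupied tile while at most $s/2$ tiles are occupied. A union bound over these elements gives
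\begin{equation}\label{eq:small}
\Pr(S\text{ survives})\le2^s\Big(\frac{s}{2M}\Big)^{s/2}\le\Big(\frac{2K}{M}\Big)^{s/2}.
\end{equation}
Next let $G=\sum_{|S|<K}15^{-|S|}\hat f(S)\chi_S$ and $W=\sum_{|S|<K}15^{-|S|}\hat f(S)^2$. H\"older's inequality and \eqref{eq:bonami} give $W=\E fG\le\rho^{15/16}\|G\|_{16}\le\rho^{15/16}W^{1/2}$. Hence $W\le\rho^{15/8}$. This is the standard level inequality argument~\cite{odonnell}.

Take $q=2L$, so that $r^{2/q}\le2$ and $qK\le N$. Given the bijection, Jensen's inequality and \eqref{eq:bonami} yield
\[
\E_\sigma\max_ag_{\rm lo}(\sigma z^a)^2\le\big(r\|g_{\rm lo}\|_q^q\big)^{2/q}\le2\sum_{\substack{2\le|S|<K\\ S\text{ survives}}}q^{|S|}\hat f(S)^2 .
\]
For $s\ge2$ we have $q^s(2K/M)^{s/2}=15^{-s}(10800L^3/M)^{s/2}\le15^{-s}\cdot10800L^3/M$. Averaging over the bijection with \eqref{eq:small}, we obtain
\begin{equation}\label{eq:lo}
\E\max_ag_{\rm lo}(\sigma z^a)^2\le21600\,L^3\rho^{15/8}/M .
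\end{equation}

\emph{Large sets.} Let $K\le|S|\le N/2$. Fix disjoint pairs $(j_1,j_1'),\dots,(j_K,j_K')$ with $j_i\in S$ and $j_i'\notin S$. Reveal their tiles in the order $j_1,j_1',j_2,j_2',\dots$. Call pair $i$ \emph{fresh} if $j_i'$ lands in a tile not seen before. Given the past, a pair fails to be fresh with probability at most $2K/M$. So the number $Y$ of fresh pairs satisfies $\E2^{-Y}\le(1/2+K/M)^K\le(5/8)^{6L}\le N^{-4}$.

Now exchange the images of the two members of each pair, independently with probability $1/2$. The bijection remains uniform. Exchanging pair $i$ adds $e_{c(j_i)}+e_{c(j_i')}$ to the vector in $\mathbb F_2^M$ of intersection parities. These increments are linearly independent over the fresh pairs, since each involves a coordinate absent from the earlier ones. Survival allows only two parity vectors. Hence $\Pr(S\text{ survives})\le2\,\E2^{-Y}\le2N^{-4}$, and by Parseval's identity
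\begin{equation}\label{eq:hi}
\E\max_ag_{\rm hi}(\sigma z^a)^2\le r\cdot2N^{-4}\rho\le2\rho N^{-3}.
\end{equation}
The lemma follows from \eqref{eq:lo}, \eqref{eq:hi} and $g^2\le2g_{\rm lo}^2+2g_{\rm hi}^2$.
\end{proof}

\begin{lemma}[Two children]\label{lem:two}
Let $r=2$ and $N\ge128$. Each of $\rho^0-\rho$, $\rho^1-\rho$ and $(\rho^0-\rho^1)/2$ has second moment at most
\[
V_N(\rho)=4\rho^{3/2}/N+4\rho/N^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:fourier}, $(\rho^0-\rho^1)/2$ is the part of $g(\sigma)$ with $\chi_S(z^1)=-1$. So all three second moments are at most $\sum_{S\ne\emptyset}\hat f(S)^2\Pr(S\text{ survives})$.

A set of size $s$ survives if it is a union of tiles or meets every tile once. The first event needs $s$ even and has probability $\prod_{i=1}^{s/2}\frac{2i-1}{N-2i+1}$. This equals $1/(N-1)$ for $s=2$ and is at most $3/((N-1)(N-3))$ for $4\le s\le N/2$. The second event needs $s=N/2$ and has probability $2^{N/2}/\binom N{N/2}\le(N+1)2^{-N/2}$. Thus the sets with $s\ne2$ contribute at most $4\rho/N^2$ in total.

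Let $G$ be the part of $f$ with $|S|=2$, and let $W=\E G^2$. We claim that $\E G^4\le15W^2$. The moment may be computed on the full cube. It does not decrease when we replace the coefficients by their absolute values and the signs by independent standard normals. Diagonalizing then gives a form $\sum_i\mu_i(Z_i^2-1)$ with $2\sum_i\mu_i^2=W$. Its fourth moment is $3W^2+48\sum_i\mu_i^4\le15W^2$, as claimed. H\"older's inequality now gives $W=\E fG\le\rho^{3/4}15^{1/4}W^{1/2}$, so $W\le\sqrt{15}\,\rho^{3/2}$. Finally, $\sqrt{15}/(N-1)\le4/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exist}}

Under a uniform pivot, each row of a leaf is uniform in $\cE_d$. We always finish at the leaves by a union bound.

\emph{Part (a).} Choose the initial sign so that the root has density at most $10^{-3}$. If $n\le64$, one leaf suffices. Otherwise use the schedule $n,n/2,\dots,64$, and define
\[
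u_n=10^{-3/4},\qquad u_{N/2}=u_N+0.56/\sqrt N .
\]
We keep the density of every node of size $N$ at most $u_N^4$. Suppose a node of size $N\ge128$ has $\rho\le u_N^4$. Since $Nu_N^2\ge4$, we have $V_N(\rho)\le5u_N^6/N$. By Lemma~\ref{lem:two},
\[
\E\max\{\rho^0,\rho^1\}=\rho+\tfrac12\E|\rho^0-\rho^1|\le u_N^4+\sqrt5\,u_N^3/\sqrt N\le u_{N/2}^4 .
\]
So some pivot preserves the bound in both children. The sum of $N^{-1/2}$ over powers of two $N\ge128$ is less than $0.302$. Hence $u_{64}<0.178+0.56\cdot0.302<0.348<64^{-1/4}$. Every leaf has density below $1/64$, and so has a pivot with no flagged row.

\emph{Part (b).} Fix a large absolute constant $d$ that is a power of two. Put $\delta=1/d$ and $p_1=\delta^2/2$. Each $F_t$ has density at most $\delta^2$ in $\cE_n$. If $n\le d$, one leaf suffices. Otherwise use the schedule $n,n/2,\dots,d$. Define $\delta_n=\delta$ and $\delta_{N/2}=(1+N^{-1/8})\delta_N$. For large $d$, all these numbers lie in $[\delta,2\delta]$.

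Each node of size $N$ will be assigned $N$ of the sets, inherited through \eqref{eq:rows}. We maintain that they can be numbered so that their densities satisfy
\begin{equation}\label{eq:profile}
\rho_t\le\delta^2+\delta_N/\sqrt t,\qquad t=1,\dots,N .
\end{equation}
This holds at the root. At an internal node, take a uniform pivot and put $J_t=\max_a|\rho_t^a-\rho_t|$. Lemma~\ref{lem:two} gives $\E J_t^2\le2V_N(\rho_t)$. Using \eqref{eq:profile} and $N\ge d$, we get
\[
\E\sum_tJ_t^2\le C\big(\delta^3+\delta^{3/2}N^{-3/4}+\delta N^{-3/2}\big)\le C\delta^2d^{-1/4},\qquad \E J_1^2\le C\delta^2N^{-1/2}.
\]
For large $d$, Markov's inequality provides a pivot with $\sum_tJ_t^2\le\delta^2/100$ and $J_1\le\delta N^{-1/8}$. Fix it.

We claim that, for each $i\ge1$, at most $2i-2$ indices $t$ satisfy
\begin{equation}\label{eq:exceed}
\rho_t+J_t>\delta^2+\delta_{N/2}/\sqrt i .
\end{equation}
For $t\ge3i/2$, \eqref{eq:profile} and \eqref{eq:exceed} force $J_t>(1-\sqrt{2/3})\,\delta/\sqrt i>0.18\,\delta/\sqrt i$. Fewer than $i/3$ indices have such a large $J_t$. There are at most $(3i-1)/2$ indices $t<3i/2$. For $i\ge3$ the total is less than $2i-1$, as required. For $i=2$ only $t=1,2$ can satisfy \eqref{eq:exceed}. For $i=1$ only $t=1$ could, and the bound on $J_1$ excludes it. This proves the claim.

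Sort the sets by decreasing $\rho_t+J_t$ and deal them alternately to the two children. The $i$th set of either child has rank at least $2i-1$, so \eqref{eq:profile} holds in both. At a leaf, $\sum_t\rho_t\le d\delta^2+4\delta\sqrt d<1$. Some pivot therefore puts row $t$ of the leaf outside its $t$th set for every $t$. Each original set has reached exactly one row. \qed

\subsection{Proof of Theorem~\ref{thm:prob}}

Take $p_0\le1/(4D_0^2)$. Let $D$ be the largest power of four with $4pD^2\le1$, so that $D\ge D_0$ and $D>p^{-1/2}/8$. Use the schedule with cap $D$. The bounds on the number of rounds follow from Section~\ref{sec:schedule}. We will use $1-s\ge\exp(-s/(1-s))$ for $0\le s<1$. If $\ell=1$, then $pn\le pD\le\sqrt p/2$, and the union bound $1-pn$ proves the theorem. So let $\ell\ge2$.

Consider a node at level $i<\ell$ with density $\rho\le\theta_i$. Call its pivot \emph{balanced} if every child has density at most $\rho+\Delta_i/3$. By \eqref{eq:schedule}, Lemma~\ref{lem:many} applies with $L^3/M\le n_{i+1}^{-1/2}$. Markov's inequality and \eqref{eq:budget} give
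\begin{equation}\label{eq:fail}
\Pr(\text{not balanced})\le C\,\frac\rho\theta\Big(\theta^{-1/8}n_{i+1}^{-3/8}+\theta^{-1}n_{i+1}^{1/8}n_i^{-3}\Big)\le\gamma_i\,\frac\rho\theta\le\gamma_i\min\{1,n_i\rho\}.
\end{equation}
Here $\gamma_i=C_1n_{i+1}^{-1/8}$ for an absolute constant $C_1$ that does not depend on $D_0$, and we used $\theta^{-1}=d^2\le n_{i+1}^2\le n_i$. Since $D_0$ is large, $\sum_i\gamma_i\le Cd^{-1/8}\le1/2$.

Define $\kappa_\ell=1/(1-1/d)$ and $\kappa_i=(\kappa_{i+1}+\gamma_i)/(1-\gamma_i)$. We show by backward induction that a random subtree at level $i$, of density $\rho\le\theta_i$, avoids its flagged set with probability at least $\exp(-\kappa_in_i\rho)$.

For a leaf the probability is at least $1-d\rho$, and $d\rho\le1/d$, so the claim holds. At an internal node with a balanced pivot, all children have density at most $\theta_{i+1}$, and their subtrees are independent. Since $\E\rho^a=\rho$ and $\rho^a\ge0$,
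\[
\E\Big[n_{i+1}\sum_a\rho^a\ \Big|\ \text{balanced}\Big]\le\frac{n_i\rho}{1-\gamma_i}.
\]
By the induction hypothesis, Jensen's inequality and \eqref{eq:fail}, the avoidance probability is at least
\[
\Pr(\text{balanced})\exp\Big(-\frac{\kappa_{i+1}n_i\rho}{1-\gamma_i}\Big)\ge\exp\Big(-\frac{(\gamma_i+\kappa_{i+1})\,n_i\rho}{1-\gamma_i}\Big)=\exp(-\kappa_in_i\rho).
\]
This completes the induction.

The root density depends on the initial sign. It has mean at most $p$ and is always at most $2p\le\theta/2\le\theta_1$. One more use of Jensen's inequality gives $\Pr(T\text{ avoids }F)\ge\exp(-\kappa_1pn)$. Finally, since $d\ge\sqrt D$,
\[
\kappa_1\le\kappa_\ell\prod_{i<\ell}\frac{1+\gamma_i}{1-\gamma_i}\le1+Cd^{-1/8}\le1+Cp^{1/32}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

The leaves test all rows, so any output avoids $F$. The cap is now $D_0$, so $d=O(1)$, and the root again has density at most $2p\le\theta_1$.

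Consider an idealized run in which any estimate with error above $\Delta_i/3$ is replaced by the true density. In this run an accepted pivot gives all children density at most $\theta_{i+1}$. Hence every node meets its budget, and every balanced pivot is accepted. Given the pivots of its ancestors, the trials at a node are independent and identically distributed. Their rejection probability is at most $\gamma_i\min\{1,n_i\rho\}$ at an internal node, by \eqref{eq:fail}, and at most $d\rho\le1/d$ at a leaf. So each node makes at most two trials in expectation.

There are at most $n$ nodes, hence at most $2n$ estimates in expectation. By Hoeffding's inequality, each estimate needs replacement with conditional probability at most $1/(20n)$. The real and idealized runs therefore agree with probability at least $0.9$. We now bound the costs of the idealized run.

\emph{Metadata.} Let $m_i$ be the expectation of the sum of $n_i\rho$ over the nodes at level $i$. Then $m_1\le pn$. An accepted trial is a trial conditioned on an event of probability at least $1-\gamma_i$, so $m_{i+1}\le m_i/(1-\gamma_i)$. Thus $m_i\le2pn$ for all $i$. The total number $J$ of rejections satisfies
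\[
\E J\le2m_\ell+2\sum_{i<\ell}\gamma_im_i\le6pn ,
\]
so $J\le60pn$ with probability at least $0.9$. Number the nodes, list the rejections in increasing order of node, and write each gap plus one in the Elias gamma code. By concavity of the logarithm this takes $O(J\log(2+n/J))$ bits, and none if $J=0$. For $J\le60pn$ this is $O(pn\log(1/p))$. Every codeword contains a one, so the message can be padded with zeros to a fixed length.

\emph{Tests and time.} An estimate made at level $i$ takes $O(n_{i+1}^{1/8}\log n)$ tests, and that level has $n/n_{i+1}$ children. Summing over levels and adding the leaves gives $O(n\log n)$ tests in expectation.

For the peak criterion, keep the $k$ partially transformed vectors at each node. A trial computes those of the children in $O(kn_i\log n_i)$ operations. A test at a child then consists of $k$ inner products of length $n_{i+1}$. Level $i<\ell$ thus costs $O(kn\,n_{i+1}^{1/8}\log n)$ operations in expectation, and the leaves cost $O(kn)$. Since $n_2=O(\log^6n)$, the total is $O(kn\log^2n)$.

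Each of these two costs exceeds ten times its mean with probability at most $0.1$. So all four events hold together with probability at least $0.6$. \qed

\subsection{Proofs of Theorem~\ref{thm:bits} and Corollary~\ref{cor:peak}}

For $\xi$ uniform on the unit sphere of $\R^r$, let $\Psi_r(\lambda)=\Pr(\sqrt r\,|\xi_1|>\lambda)$. The density of $\sqrt r\,\xi_1$ is $a_r(1-s^2/r)^{(r-3)/2}$, with $a_r\to(2\pi)^{-1/2}$. Integrating over $\lambda\le|s|\le\lambda+1$ shows that, as $\lambda\to\infty$,
\begin{equation}\label{eq:tails}
\Psi_r(\lambda)\ge(1-o(1))\Psi(\lambda)\ \text{ if }\lambda^4=o(r),\qquad \Psi_r(\lambda)\ge e^{-(1+o(1))\lambda^2/2}\ \text{ if }\lambda^2=o(r).
\end{equation}
The next lemma is a volume argument, using the classical negative dependence of coordinate magnitudes on the sphere.

\begin{lemma}\label{lem:volume}
If a $B$-bit scheme attains peak $\lambda$ on $k$ tiles, then $B+1\ge kn\Psi_n(\lambda)\log_2e$. If it attains $\lambda$ on one tile with the half-range in place of $\|Ux\|_\infty$, then $B+2\ge\frac12n\Psi_n(\lambda)\log_2e$.
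\end{lemma}

\begin{proof}
Let $\xi$ be uniform on the unit sphere of $\R^n$, and let $\psi\ge0$ be bounded and nonincreasing. Given $\xi_{j+1}$, the other coordinates are uniform on a sphere of radius $(1-\xi_{j+1}^2)^{1/2}$. So the conditional mean of $\prod_{i\le j}\psi(|\xi_i|)$ is nondecreasing in $|\xi_{j+1}|$. Chebyshev's association inequality and induction give
\begin{equation}\label{eq:neg}
\E\prod_{j\le n}\psi(|\xi_j|)\le\big(\E\psi(|\xi_1|)\big)^n .
\end{equation}
Draw the $k$ tiles independently from the sphere. By \eqref{eq:neg} with $\psi(s)=\mathbf 1\{\sqrt n\,s\le\lambda\}$, a fixed orthogonal matrix succeeds with probability at most $e^{-kn\Psi_n(\lambda)}$. The list is independent of the tiles, so $1/2\le2^Be^{-kn\Psi_n(\lambda)}$.

A half-range of at most $\lambda/\sqrt n$ requires $\max_j\sqrt n\,\xi_j\le\lambda$ or $\min_j\sqrt n\,\xi_j\ge-\lambda$. Given the magnitudes, the signs are independent and uniform. By \eqref{eq:neg} with $\psi(s)=1-\frac12\mathbf 1\{\sqrt n\,s>\lambda\}$, each event has probability at most $e^{-n\Psi_n(\lambda)/2}$. The same union bound finishes the proof.
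\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Since $p\to0$, we have $\lambda\to\infty$. The lower bound follows from Lemma~\ref{lem:volume}, \eqref{eq:tails} and $pn\to\infty$.

For the upper bound we use a theorem of Pinelis~\cite{pinelis}: for every unit vector $x$, every $\lambda>0$ and uniform $v\in\{\pm1\}^n$,
\[
\Pr(|\langle v,x\rangle|\ge\lambda)\le(1+15/\lambda)\,\Psi(\lambda).
\]
Flag $v$ if $|\langle v,x_i\rangle|>\lambda\|x_i\|_2$ for some $i$. Whatever the tiles, the flagged set has density at most $p'=(1+15/\lambda)p$. Fill the list with independent copies of $T/\sqrt n$ from Theorem~\ref{thm:prob}, applied with $p'$. If $2^B\ge\exp((1+C(p')^{1/32})p'n)$, some copy avoids the flagged set with probability at least $1-1/e>1/2$. This takes $B=(1+o(1))\,pn\log_2e$ bits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:peak}]
Put $\beta=\min\{1,B/n\}$, so that $R=k/\beta$. By Hoeffding's inequality, the set flagged at level $\lambda=\sqrt{2\ln(2k/p)}$ has density at most $p$. Let $c>0$ be a small absolute constant. For $p=c\beta$, Theorem~\ref{thm:prob} gives avoidance probability at least $e^{-2pn}\ge2^{-B}$, and an independent list proves the first claim. For $p=c\beta/\log_2(2/\beta)$, the metadata of Theorem~\ref{thm:alg} fits in $B$ bits. In this case $\lambda^2=2\ln R+O(\ln\ln R)$, which proves the second claim.

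For the lower bounds, fix $\eta\in(0,1)$ and put $\lambda=\sqrt{2(1-\eta)\ln R}$, so that $\lambda^2=o(n)$. We show that $\lambda$ is eventually not attained. By passing to subsequences we may treat two cases separately.

If $B\le n$, then $kn=BR$, and \eqref{eq:tails} gives $kn\Psi_n(\lambda)\ge BR^{\eta-o(1)}$. So Lemma~\ref{lem:volume} rules out peak $\lambda$. It also proves the half-range claim, because $k=1$ and $R\to\infty$ force $B\le n$.

If $B>n$, then $R=k$. Let $r=\min\{n,\lceil\ln^2k\rceil\}$, so that $\lambda^2=o(r)$. Draw $x_1,\dots,x_k$ independently from the unit sphere of $\R^r\subseteq\R^n$. That sphere has an $r^{-1/2}$-net of size at most $(3\sqrt r)^r$. By \eqref{eq:tails}, the probability that some net point $y$ has $\max_i|\langle y,x_i\rangle|\le(\lambda+1)/\sqrt r$ is at most
\[
(3\sqrt r)^r\exp\big(-k\Psi_r(\lambda+1)\big)\le(3\sqrt r)^r\exp\big(-k^{\eta-o(1)}\big)\to0 .
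\]
Hence there are tiles with $\max_i|\langle y,x_i\rangle|>\lambda/\sqrt r$ for every unit $y\in\R^r$. Every orthogonal $n\times n$ matrix has a row whose projection onto $\R^r$ has norm at least $\sqrt{r/n}$. So every orthogonal matrix gives one of these tiles peak greater than $\lambda$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}}

Flag each vector independently with probability $p/2$. By Markov's inequality, $F$ has density at most $p$ with probability at least $1/2$. So the algorithm succeeds with probability at least $1/4$. Make it test the $n$ rows of its output at the end, for at most $Q+n$ tests in all.

Identify the cube with $\mathbb F_2^n$ and put $m=\log_2n$. The rows of $H_nP$ form an affine subspace of dimension $m$. Let $t_0<\dots<t_m$ be the times at which the affine span of the tested points of this subspace grows. Before time $t_m$ these points lie in a hyperplane of the subspace, so at least $n/2$ of its points are still untested.

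Now fix any tuple $t_0<\dots<t_m$. The affine span of the points tested at these times is determined before the answer at time $t_m$ is received. If it has at least $n/2$ untested points, they are all unflagged with conditional probability at most $(1-p/2)^{n/2}\le e^{-pn/4}$. A union bound over tuples gives $1/4\le(Q+n)^{m+1}e^{-pn/4}$. \qed

\end{document}
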